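\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,indentfirst}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wt}{\widetilde}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Xr}{X_{\mathrm{reg}}}

\begin{document}
\title{\large\bf Hidden convexity of three-dimensional coefficient inverse problems and noise-uniform relaxation of the preconditioned Langevin diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
Replica exchange is added to the preconditioned Langevin diffusion because nonlinear inverse problems are expected to have modes separated by barriers in the data misfit. We prove that, for the identification of a diffusion coefficient in three or more dimensions, there are no such barriers on function space. The domain is a cube, and the unknown is a continuous log-permeability with no bound on its size. The data are finitely many weighted averages of steady, transient or wave solutions, or weighted steady boundary fluxes. We show that any two coefficients are joined by a path whose data follow the straight segment between their data, to any prescribed accuracy. Hence the range of the forward map has convex closure, and every nonempty strict sublevel set of a convex misfit is contractible. The proof places two media in one domain as interpenetrating, almost insulated networks. The convexity fails in two dimensions. We then consider real-analytic forward maps, which include steady and transient Darcy flow, and Gaussian priors of full support. For almost every true field, the preconditioned Langevin diffusion relaxes from a warm start in a time that is bounded uniformly in the noise level. At any fixed, sufficiently high accuracy, replica exchange with a fixed swapping intensity can shorten this time by at most a noise-independent factor. The constants are not explicit, and the sampling results concern continuous time.

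\section{Introduction}

The Bayesian approach to inverse problems leads to probability measures on function spaces, which are usually explored by Markov chain Monte Carlo (MCMC) methods. Three features can make this exploration slow: a fine discretization, a small observation noise, and the presence of several modes. The first is addressed by the preconditioned Crank-Nicolson (pCN) methods \cite{cotter}, for which dimension-independent spectral gaps are available at a fixed noise level \cite{hsv,kimrao}. For the second, Rudolf and Sprungk \cite{rs} obtain noise-independent spectral gaps for Gaussian targets, and they leave open the case of concentration along a nonlinear manifold.

The third feature motivates the replica exchange Langevin diffusion \cite{chen}, in which a hot chain crosses the barriers and passes its states to a cold chain. Ou, Zhang and Lin \cite{ozl} combine this idea with the pCN scheme and apply it to permeability identification. They prove that swapping can only increase the Dirichlet form. The size of the gain depends on the landscape. If the misfit has a barrier of height $E$ and the noise level is $\sigma$, a single diffusion typically needs a time of order $\exp(E/\sigma^2)$, whereas tempering can be polynomial \cite{son}. Such analyses take the landscape as an assumption. This leaves a basic question behind \cite{ozl}: does the forward map of the partial differential equation (PDE) actually create barriers?

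The numerical evidence depends on the parameterization. Dunlop and Stuart \cite{ds} find many local minimizers for geometric models of groundwater flow. Ba et al.\ \cite{ba} find a single minimizer in a log-normal test, and several modes after a further transformation of the field. Rigorous results use local convexity near the truth \cite{nw}, or replace the least-squares problem by another one \cite{harrach,wang}. We are not aware of an earlier global description of the least-squares landscape for arbitrary finite families of experiments.

We answer the question in three and more dimensions. The mechanism is that two connected materials can fill the same region without touching. If each occupies half of the volume, each receives half of every source, and a sensor reads the mean of two independent pressures. The forward map is nonlinear, but it can therefore realize convex combinations of its own values.

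Several ingredients have earlier sources. Homogenized limits with several coexisting fields are classical \cite{mk}. Camar-Eddine and Seppecher \cite{ces} showed that in three dimensions the Mosco closure of the isotropic diffusion energies consists of all Dirichlet forms. These works describe limits of sequences. We need continuous paths that begin and end at prescribed coefficients, with control of the data along the way, and we give a self-contained construction. Changing one half of a model while the other half stays fixed is an idea from the study of wide neural networks \cite{fb,vbb,kuditipudi}. Our contributions are as follows. They hold on a cube of dimension $d\ge3$, for the measurements of Section \ref{setup}.

\begin{enumerate}
\item We prove that straight segments in data space can be followed, to any accuracy and continuously in parameters, by paths of scalar coefficients (Theorem \ref{convex}). The nonempty strict sublevel sets of every convex misfit are contractible, and the barrier between two given fields tends to zero as the parameterization is refined.
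\item We show that every point in the relative interior of the convex hull of the range is fitted exactly. For smooth forward maps and almost all data, the regular exact fits form a path-connected set (Theorem \ref{exact}).
\item For analytic forward maps, Gaussian priors of full support and almost every true field, we prove a weak Poincar\'e inequality that is uniform in the noise level (Theorem \ref{relax}). It bounds the gain from replica exchange in continuous time (Corollary \ref{swap}).
\end{enumerate}

The paths pass through coefficients of large, though finite, contrast. Point evaluations are not among our measurements. The numerical example of \cite{ozl} is planar, so our results apply to its three-dimensional version, with the pressure averaged over the wells.

Section 2 introduces the model and the interpenetrating media and states the geometric results. Section 3 treats the Langevin diffusion and replica exchange. Section 4 gives examples, including a planar counterexample, and Section 5 concludes. The longer proofs are in the Appendix.

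\section{Hidden convexity of the forward map}

\subsection{Bayesian inference}\label{setup}

Let $\Omega=(0,1)^d$ and let $X=C(\overline\Omega)$ carry the supremum norm. The unknown is $\xi\in X$, and the permeability is $\kappa=e^{\xi}$. Let $\Gamma$ be a union of faces of $\Omega$, possibly empty. We impose Dirichlet conditions on $\Gamma$ and no-flow conditions on the other faces. Put
\[
V=\{v\in H^1(\Omega): v=0\text{ on }\Gamma\},\qquad a_\kappa(u,v)=\int_\Omega\kappa\nabla u\cdot\nabla v\dd x .
\]
We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $A_\xi\ge0$ for the self-adjoint operator of the form $a_\kappa$ on $V$. Two kinds of measurements are allowed.

\begin{enumerate}[(M1)]
\item Fix $f,\ell\in L^2(\Omega)$, $g,\varphi\in C^\infty(\overline\Omega)$ and $\lambda\ge0$, with $\lambda>0$ if $\Gamma=\emptyset$. Let $u_\xi\in g+V$ solve
\begin{equation}\label{steady}
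a_\kappa(u_\xi,v)+\lambda(u_\xi,v)=(f,v)\qquad\text{for all }v\in V .
\end{equation}
The measurement is $(\ell,u_\xi)+a_\kappa(u_\xi,\varphi)$.
\item Fix $f,\ell\in L^2(\Omega)$ and a bounded continuous function $F$ on $[0,\infty)$. The measurement is $(\ell,F(A_\xi)f)$.
\end{enumerate}
The first kind covers steady pressures and boundary fluxes. The second covers transient flow and waves. Each component of the forward map $G:X\to\R^N$ is a constant plus a finite linear combination of such measurements, which may come from different experiments. The map $G$ is bounded on bounded sets and continuous; for (M2) see Step 5 in the Appendix.

Let $\mu_0=\mathcal N(m,B)$ be a Gaussian prior on $X$. Given a true field $\xi^\dagger$, a noise realization $z\in\R^N$ and a noise level $\sigma$, the data and the posterior are
\begin{equation}\label{posterior}
y_\sigma=G(\xi^\dagger)+\sigma z,\qquad \dd\mu_\sigma\propto e^{-\psi_\sigma}\dd\mu_0,\qquad \psi_\sigma(\xi)=\frac{|y_\sigma-G(\xi)|^2}{2\sigma^2}.
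\end{equation}
We assume that $G$ is not constant and that the affine hull of $G(X)$ is $\R^N$. The latter costs no generality, since projecting the data orthogonally onto that hull changes $\psi_\sigma$ by a constant.

\subsection{Interpenetrating media}\label{media}

Let $d\ge3$. Fix an integer $n\ge1$ and a number $0<\eta\le1/8$, and divide $\Omega$ into $n^d$ grid cubes. The cell variable
\[
\omega_i(x)=\operatorname{dist}(nx_i,2\mathbb Z),\qquad i=1,\dots,d,
\]
maps each grid cube affinely onto $Q=[0,1]^d$. We regard functions of $\omega$ as functions of $x$. The hyperplane on which
\[
S(\omega)=\frac d2-\sum_{i=1}^d\omega_i
\]
vanishes cuts $Q$ into two congruent convex sets $Q_\pm=\{\pm S>0\}$. Let $\Omega_\pm=\{x:\omega(x)\in Q_\pm\}$.

Choose a continuous $w\ge0$ on $[0,1]$ with support in $[0,\eta]$ and integral one, and define
\[
w_i^+(\omega)=\prod_{k\ne i}w(\omega_k),\qquad w_i^-(\omega)=\prod_{k\ne i}w(1-\omega_k).
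\]
The function $w_i^\pm$ describes thin rods in the direction $e_i$. It does not depend on $x_i$, and it has mean one on every grid cube. On its support,
\begin{equation}\label{dimension}
\pm S\ge \frac d2-1-(d-1)\eta\ge2\eta .
\end{equation}
So the two families of rods lie in different phases. This is the only place where $d\ge3$ is needed.

Finally, let $b:Q\to[0,1]$ be continuous, with $b=0$ for $|S|\le\eta$ and $b=1$ for $|S|\ge2\eta$. For $\xi_\pm\in X$ and $\kappa_\pm=e^{\xi_\pm}$ we define
\begin{equation}\label{K}
\xi_+\oplus\xi_-=\log K,\qquad
K=\frac12\sum_{\pm}\sum_{i=1}^d\kappa_\pm w_i^\pm+\frac bn+\frac{\eta^{3/2}}{n^2}.
\end{equation}
The rods carry the flow. The second term ties the volume of each phase to its own rods. The third term drains the gap between the phases but is too weak to couple them. The operation $\oplus$ is continuous from $X\times X$ to $X$.

\begin{thm}[Two media in one domain]\label{two}
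Let $d\ge3$, let $\mathcal K\subset X$ be compact, and let $\varepsilon>0$. There exist $\eta$ and $n$ such that, for all $\xi,\xi_+,\xi_-\in\mathcal K$ and $s\in[0,1]$,
\begin{align}
\big|G(\xi_+\oplus\xi_-)-\tfrac12G(\xi_+)-\tfrac12G(\xi_-)\big|&<\varepsilon,\label{average}\\
\big|G\big(\log((1-s)e^{\xi}+se^{\xi\oplus\xi})\big)-G(\xi)\big|&<\varepsilon.\label{open}
\end{align}
\end{thm}

The proof is in the Appendix. Inequality (\ref{open}) says that a medium can be split continuously into two copies of itself with almost no change in the data.

\subsection{Straight paths in data space}

We can now state the main result.

\begin{thm}[Hidden convexity]\label{convex}
Let $d\ge3$, let $P$ be a compact metric space, and let $\xi_0,\xi_1:P\to X$ be continuous. For every $\varepsilon>0$ there is a continuous $\gamma:[0,1]\times P\to X$ such that $\gamma(0,\cdot)=\xi_0$, $\gamma(1,\cdot)=\xi_1$ and
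\[
\big|G(\gamma(t,p))-(1-t)G(\xi_0(p))-tG(\xi_1(p))\big|<\varepsilon\qquad\text{for all }t,p.
\]
\end{thm}

\begin{proof}
We suppress $p$ and write $L_t=(1-t)G(\xi_0)+tG(\xi_1)$. The defect of a homotopy $\gamma$ from $\xi_0$ to $\xi_1$ is $\Delta=\sup_{t,p}|G(\gamma(t))-L_t|$, which is finite. Apply Theorem \ref{two} to the image of $\gamma$ with a tolerance $\delta$, and concatenate four homotopies:
\begin{enumerate}[(a)]
\item from $\xi_0$ to $\xi_0\oplus\xi_0$, as in (\ref{open});
\item $t\mapsto\gamma(t)\oplus\xi_0$, which ends at $\xi_1\oplus\xi_0$;
\item $t\mapsto\xi_1\oplus\gamma(t)$, which ends at $\xi_1\oplus\xi_1$;
\item from $\xi_1\oplus\xi_1$ to $\xi_1$, reversing (\ref{open}).
\end{enumerate}
The data are within $\delta$ of $L_0$ along (a), and within $\delta$ of $L_1$ along (d). By (\ref{average}), they are within $\Delta/2+\delta$ of $L_{t/2}$ along (b), and within $\Delta/2+\delta$ of $L_{(1+t)/2}$ along (c). Run (a) and (d) in very short times, and divide the remaining time equally between (b) and (c). The new homotopy has defect at most $\Delta/2+2\delta$. Since $\delta$ is arbitrary, the infimum of the defects is zero.
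\end{proof}

\begin{cor}[Absence of barriers]\label{barrier}
Let $d\ge3$ and $\Phi=L\circ G$, where $L:\R^N\to\R$ is convex.
\begin{enumerate}[(i)]
\item For every open convex $O\subset\R^N$, the set $G^{-1}(O)$ is empty or contractible. In particular, this holds for every sublevel set $\{\Phi<E\}$.
\item Let $X_1\subset X_2\subset\cdots$ be finite-dimensional subspaces whose union is dense in $X$, and let $\xi_0,\xi_1\in X_1$. The infimum of $\max_t\Phi(\gamma(t))$ over paths $\gamma$ from $\xi_0$ to $\xi_1$ in $X_k$ tends to $\max\{\Phi(\xi_0),\Phi(\xi_1)\}$ as $k\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
Take a map from a sphere into $G^{-1}(O)$ and a constant map into the same set. The segments between their data form a compact subset of $O$. For small $\varepsilon$, the homotopy of Theorem \ref{convex} therefore stays in $G^{-1}(O)$. So this set is path connected and all its homotopy groups vanish. An open subset of a Banach space with these properties is contractible \cite{palais}. For (ii), join $\xi_0$ to $\xi_1$ in the open set $\{\Phi<E\}$, with any $E>\max\{\Phi(\xi_0),\Phi(\xi_1)\}$. Then approximate the path by a polygon with vertices in $X_k$.
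\end{proof}

Part (ii) applies to Karhunen-Lo\`eve truncations whose union is dense in $X$. It shows that a misfit barrier between two fields in such a truncation is caused by the truncation.

The parameter space $P$ in Theorem \ref{convex} allows us to pass from approximate to exact fits. When $G$ is differentiable, let $\Xr$ be the set of $\xi$ at which $DG(\xi)$ is onto $\R^N$.

\begin{thm}[Exact fits]\label{exact}
Let $d\ge3$.
\begin{enumerate}[(i)]
\item The closure of $G(X)$ is convex, and $G(X)$ contains the interior of this closure.
\item If $G$ is $C^\infty$, then $\Xr\neq\emptyset$. Moreover, for Lebesgue-almost every $y\in\R^N$, the set $G^{-1}(y)\cap\Xr$ is path connected or empty.
\end{enumerate}
\end{thm}

The proof is in the Appendix. Part (i) implies that the data satisfy no nonlinear identity: any continuous function that vanishes on $G(X)$ vanishes on an open set.

\section{Relaxation of the preconditioned Langevin diffusion}

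\subsection{The single chain}

Assume that $\mu_0$ has full support in $X$, and let $H$ be its Cameron-Martin space. With the prior covariance as preconditioner and unit temperature, the diffusion of \cite{cotter,ozl} is
\[
\mathrm d\xi_t=-\big(\xi_t-m+B\nabla\psi_\sigma(\xi_t)\big)\dd t+\sqrt{2B}\dd W_t .
\]
We define it through its Dirichlet form
\[
\mathcal E_\sigma(h)=\int_X|\nabla_Hh|_H^2\dd\mu_\sigma ,
\]
given first on bounded smooth cylinder functions with bounded derivatives. The form is closable because $\dd\mu_\sigma/\dd\mu_0$ is continuous and positive \cite{ar}. Let $P^\sigma_t$ be the Markov semigroup of its closure, and define the relaxation time
\begin{equation}\label{T}
T_\sigma(\varepsilon)=\inf\big\{t\ge0:\ \Var_{\mu_\sigma}(P_t^\sigma h)\le\varepsilon\ \text{ for all measurable }h:X\to[0,1]\big\}.
\end{equation}
It controls the autocorrelation of every bounded observable. It also controls warm starts. If the initial law has density at most $M$ with respect to $\mu_\sigma$, then after time $T_\sigma(\varepsilon)$ the total variation distance to $\mu_\sigma$ is at most $M\sqrt\varepsilon/2$.

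\begin{thm}[Noise-uniform relaxation]\label{relax}
Let $d\ge3$, let $G$ be real-analytic, and let $\mu_0$ have full support. For $\mu_0$-almost every $\xi^\dagger$, every $z\in\R^N$ and every $\delta>0$, there is a constant $C_\delta$ such that
\begin{equation}\label{wpi}
\Var_{\mu_\sigma}(h)\le C_\delta\,\mathcal E_\sigma(h)+\delta\,\osc(h)^2
\end{equation}
for all $\sigma\in(0,1]$ and all bounded $h$ in the domain of $\mathcal E_\sigma$. Consequently,
\[
\sup_{0<\sigma\le1}T_\sigma(\varepsilon)<\infty\qquad\text{for every }\varepsilon>0 .
\]
\end{thm}

Here $\osc(h)=\sup h-\inf h$, and (\ref{wpi}) is a weak Poincar\'e inequality in the sense of \cite{rw}. The proof is in the Appendix. It covers most of the posterior by finitely many charts in which $G$ is linear, and it links the charts by Theorem \ref{exact}. No assumption of identifiability, stability or log-concavity is made. The constant depends on $\delta$, $G$, $\mu_0$, $\xi^\dagger$ and $z$.

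\subsection{Replica exchange}

Add a second chain that is reversible for a measure $\nu$ on $X$. Swaps occur at the rate $c\,s(\xi,\xi')$, where $c\ge0$ is the swapping intensity and $0\le s\le1$ satisfies detailed balance for $\mu_\sigma\otimes\nu$. As in \cite[Theorem 2.2]{ozl}, the Dirichlet form of the pair is the sum of the forms of the two chains and the term
\[
\frac c2\iint s(\xi,\xi')\big(h(\xi',\xi)-h(\xi,\xi')\big)^2\dd\mu_\sigma(\xi)\dd\nu(\xi').
\]
Define $T^c_\sigma(\varepsilon)$ by (\ref{T}) for the pair, using only observables of the first chain.

\begin{cor}[Bounded gain from swapping]\label{swap}
In the setting of Theorem \ref{relax}, there is $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there is a constant $C$ such that
\[
T_\sigma(\varepsilon)\le C\,(1+c)\,T_\sigma^c(\varepsilon)
\]
for all $\sigma\in(0,1]$, all $c\ge0$ and every choice of the second chain.
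\end{cor}

\begin{rem}
These statements concern diffusion time. The stable step size of the pCN scheme still decreases with $\sigma$. The factor $C$ may also be large, because the connecting paths may have small prior probability. Replica exchange can thus be useful in practice. What is excluded is a gain in diffusion time that diverges as $\sigma\to0$ at fixed $c$.
\end{rem}

\section{Examples}

\subsection{Permeability identification}

The transient model of \cite{ozl} is $\partial_tu=\dv(\kappa\nabla u)+f$, with no-flow boundary conditions and a constant initial value $u_0$. Its solution is
\[
u(t)=u_0+F_t(A_\xi)f,\qquad F_t(r)=\int_0^te^{-t'r}\dd t'.
\]
Averages of $u$ over finitely many wells, at finitely many times, are therefore of the form (M2) up to a constant. Steady pumping tests and flow between two faces at prescribed pressures are of the form (M1).

All these maps are real-analytic. For (M1), the operator from $V$ to $V^*$ in (\ref{steady}) is invertible and depends analytically on $\xi$. For the transient model, the form $a_\kappa$ is uniformly sectorial for complex $\xi$ with $|\operatorname{Im}\xi|<\pi/4$. Hence $e^{-tA_\xi}$ is a contraction that depends holomorphically on $\xi$ \cite[Chapters VII and IX]{kato}. A Mat\'ern prior of any positive smoothness has full support in $X$, since its Cameron-Martin space contains the smooth functions. Thus all results of Sections 2 and 3 apply when $d=3$.

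\subsection{Impedance tomography and waveform inversion}

Take $\Gamma=\partial\Omega$, $f=\ell=0$ and $\lambda=0$ in (M1). The measurement is then the Dirichlet-to-Neumann map applied to $g$ and tested against $\varphi$. So all our results apply to the three-dimensional Calder\'on problem with finitely many smooth voltage patterns and test functions.

For the wave equation $\partial_t^2u=\dv(\kappa\nabla u)+\rho(t)f(x)$, with zero initial data and integrable $\rho$, the average of $u(t)$ over a receiver is (M2) with
\[
F(r)=\int_0^t\frac{\sin((t-t')\sqrt r)}{\sqrt r}\,\rho(t')\dd t'.
\]
By Corollary \ref{barrier}, the least-squares misfit of finitely many waveform samples has no barriers in three dimensions, whatever the frequency content of $\rho$. We do not claim analyticity in this case. For attenuated time-harmonic data, $F$ is the real or imaginary part of $(r-\alpha)^{-1}$ with $\alpha\in\mathbb C\setminus[0,\infty)$. Then $G$ is analytic and Theorem \ref{relax} applies as well.

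\subsection{2-dimensional counterexample}

In the plane, Theorem \ref{convex} fails because conducting paths cannot cross. This obstruction is familiar from planar resistor networks \cite{cim}. Let $d=2$ and $\Gamma=\partial\Omega$. For smooth boundary values $g$, let $\Lambda_\kappa(g)$ be the least energy $a_\kappa(u,u)$ of an extension of $g$. This is a measurement (M1).

Choose a smooth $\beta\ge0$ with compact support in $(0,1)$, such that $\{\beta>0\}$ is an interval and $\beta=1$ on $[1/3,2/3]$. Let $g_L,g_R,g_T,g_B$ equal $\beta$ on the left, right, top and bottom side respectively, and vanish on the other sides. Put $g=g_L+g_R-g_T-g_B$. We claim that every $\kappa$ satisfies
\begin{equation}\label{planar}
\min\{\Lambda_\kappa(g_L),\Lambda_\kappa(g_T)\}\le\Lambda_\kappa(g).
\end{equation}
The minimizer $u$ for $g$ is continuous on $\overline\Omega$. Suppose that the component of $\{u>0\}$ containing the arc $\{g_L>0\}$ misses the arc $\{g_R>0\}$. Then $u$ times the indicator of this component extends $g_L$ and has energy at most $\Lambda_\kappa(g)$. Otherwise a path in $\{u>0\}$ separates the top from the bottom, and the same argument applies to $-u$ and $g_T$. This proves (\ref{planar}).

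Now take a continuous, nonzero $\theta\ge0$ supported in $[2/5,3/5]$, and put $\kappa_0=1+k\theta(x_2)$ and $\kappa_1=1+k\theta(x_1)$. For each of these two media, $g$ has a fixed extension that is constant on the conducting strip. Hence $\Lambda_{\kappa_0}(g)$ and $\Lambda_{\kappa_1}(g)$ are bounded in $k$. On the other hand, $\Lambda_{\kappa_0}(g_L)$ and $\Lambda_{\kappa_1}(g_T)$ are at least $k\int\theta$. For large $k$, the midpoint of the two data vectors violates the closed condition (\ref{planar}). So the closure of the range is not convex.

\section{Conclusions}

In three and more dimensions, finitely many averaged measurements of a diffusion coefficient on a cube have a hidden convex structure. Convex misfits have no barriers on function space. For analytic forward maps, priors of full support and almost every true field, a single preconditioned Langevin diffusion relaxes from a warm start in a time that stays bounded as the noise vanishes.

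Three questions remain. The first is quantitative: how much contrast and resolution are needed to lower a barrier to a given height? An answer would show when replica exchange pays off for a particular prior. The second is to include point sensors. The third is to control the diffusion from a cold start, where entropic obstacles can occur even without barriers \cite{bmnw}.

\section*{Appendix}

\subsection*{Proof of theorem \ref{two}}
\begin{proof}
We first treat one measurement (M1). Let $u_\pm$ and $u_K$ solve (\ref{steady}) with the coefficients $\kappa_\pm$ and $K$, and put
\[
\|v\|_K^2=a_K(v,v)+\lambda\|v\|_{L^2}^2,\qquad \widehat u=1_{\Omega_+}u_++1_{\Omega_-}u_- .
\]
Besides $\eta$ and $n$ we use a mollification scale $\varrho$. We write $o(1)$ for a quantity that tends to zero when first $n\to\infty$, then $\eta\to0$, and then $\varrho\to0$, with upper limits in the first two stages. All bounds are uniform in $\xi_\pm\in\mathcal K$. A constant $C$ depends only on $d$, $\mathcal K$ and the measurement, unless a subscript shows otherwise. We shall use the elementary fact that, for bounded $\phi$ on $Q$,
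\begin{equation}\label{RL}
\int_\Omega\phi(\omega(x))\,v(x)\dd x\longrightarrow\int_Q\phi\int_\Omega v\qquad(n\to\infty),
\end{equation}
uniformly for $v$ in compact subsets of $L^1(\Omega)$.

\medskip
\noindent\emph{Step 1: estimates on the cells.}
For $v\in H^1(\Omega)$, let $v_\pm$ be constant on each grid cube, and equal there to the mean of $v$ over the part where $\pm S\ge2\eta$. We claim that
\begin{equation}\label{cell}
\int_\Omega\big(w_i^\pm+1_{\Omega_\pm}\big)|v-v_\pm|^2\le\Big(\frac{C_\eta}n+C\eta^{1/2}\Big)a_K(v,v).
\end{equation}
By symmetry we consider the sign $+$, and we work on $Q$. The set $D=Q\cap\{S\ge2\eta\}$ is convex, so $\int_D|v-v_+|^2\le C\int_D|\nabla v|^2$ by the Payne-Weinberger inequality \cite{bebendorf}. By (\ref{dimension}), $w_i^+\le C_\eta1_D$. The dilation by $r=1-4\eta/d$ maps $Q_+$ into $D$, and $r^{-d}\le2$. Integration along rays gives
\[
\int_{Q_+}|v(\omega)-v(r\omega)|^2\dd\omega\le C\eta^2\int_{Q_+}|\nabla v|^2 .
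\]
Therefore
\[
\int_Q(w_i^++1_{Q_+})|v-v_+|^2\le C_\eta\int_D|\nabla v|^2+C\eta^2\int_Q|\nabla v|^2 .
\]
Rescaling to a grid cube multiplies the right side by $n^{-2}$. Since $K\ge1/n$ on $D$ and $K\ge\eta^{3/2}n^{-2}$ everywhere, (\ref{cell}) follows.

Next, for $n\ge n_0(\eta)$,
\begin{equation}\label{poincare}
\|v\|_{L^2}+\|v_+\|_{L^2}+\|v_-\|_{L^2}\le C\|v\|_K\qquad(v\in V).
\end{equation}
If $\lambda>0$, this follows from (\ref{cell}) and $\|v_\pm\|_{L^2}^2=2\int_{\Omega_\pm}v_\pm^2$. If $\lambda=0$, then $\Gamma$ contains a face, orthogonal to $e_i$ say. The one-dimensional Poincar\'e inequality along the rods gives
\[
\int w_i^\pm v^2\le\int w_i^\pm|\partial_iv|^2\le Ca_K(v,v).
\]
Since $\|v_\pm\|^2_{L^2}=\int w_i^\pm v_\pm^2$, inequality (\ref{cell}) bounds first $v_\pm$ and then $v$.

The function $w_i^\pm-2\cdot1_{\Omega_\pm}$ has mean zero on each grid cube. Hence, for $\phi\in C^1(\overline\Omega)$ and $v\in V$,
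\begin{equation}\label{transfer}
\Big|\int_\Omega\big(w_i^\pm-2\cdot1_{\Omega_\pm}\big)\phi v\Big|\le\Big(\frac{C_\eta}{\sqrt n}+C\eta^{1/4}\Big)\|\phi\|_{C^1}\|v\|_K .
\end{equation}
To see this, write $v=(v-v_\pm)+v_\pm$. For the first term use the Cauchy-Schwarz inequality and (\ref{cell}). In the second, subtract from $\phi$ its mean on each cube and use (\ref{poincare}).

\medskip
\noindent\emph{Step 2: an approximate solution.}
The flux $j_\pm=\kappa_\pm\nabla u_\pm$ satisfies $\dv j_\pm=\lambda u_\pm-f$. Extend $u_\pm-g$ to $\R^d$ by reflections, oddly across the Dirichlet faces and evenly across the other faces. Extend $j_\pm$ with the parities of the gradient of such a function. By (\ref{steady}), the extended field has locally square-integrable divergence. Mollify both with a radial kernel of width $\varrho$. This gives smooth $\wt u_\pm\in g+V$ and smooth fields $\wt j_\pm$ whose normal components vanish on the no-flow faces. As $\varrho\to0$,
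\[
\wt u_\pm\to u_\pm\ \text{in }H^1,\qquad \wt j_\pm\to j_\pm\ \text{and}\ \dv\wt j_\pm\to\dv j_\pm\ \text{in }L^2 .
\]
The convergence is uniform over $\mathcal K$, by compactness.

Let $\vartheta:[0,1]\to[0,1]$ be zero on $[0,\eta]$, one on $[1-\eta,1]$, and affine in between. Define $\Psi:\overline\Omega\to\overline\Omega$ coordinatewise by
\[
\Psi_i(x)=\frac{k+\vartheta(nx_i-k)}n\qquad\text{for }\frac kn\le x_i\le\frac{k+1}n .
\]
This Lipschitz map preserves each face and moves points by at most $C/n$. Its derivative is $\operatorname{diag}(\vartheta'(\omega_i))$, so it collapses the cross-sections of the rods. Let $\chi$ equal one for $S\ge\eta$, zero for $S\le-\eta$, and be affine in $S$ in between. With $\zeta=(1-n\operatorname{dist}(x,\partial\Omega))_+$, put
\[
U_0=\chi\,(\wt u_+\circ\Psi)+(1-\chi)\,(\wt u_-\circ\Psi),\qquad U=U_0+\zeta\,(g-g\circ\Psi).
\]
Then $U\in g+V$. The correction $U-U_0$ has a bounded gradient and is supported on a set of volume $O(1/n)$. Since $K\le C_\eta$, we get $\|U-U_0\|_K=o(1)$. The gap $\{|S|\le\eta\}$ has volume at most $2\eta$, so
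\begin{equation}\label{Uhat}
\|U-\widehat u\|_{L^2}=o(1).
\end{equation}

\medskip
\noindent\emph{Step 3: the residual.}
Define the trial flux
\[
q=\frac12\sum_\pm\sum_{i=1}^dw_i^\pm\,\wt j_{\pm,i}\,e_i .
\]
On the support of $w_i^\pm$ we have, almost everywhere, $\nabla U_0=\vartheta'(\omega_i)\,(\partial_i\wt u_\pm)\circ\Psi\;e_i$. Thus, for $v\in H^1(\Omega)$,
\[
a_K(U_0,v)-\int q\cdot\nabla v=\frac12\sum_{\pm}\sum_i\int w_i^\pm R_i^\pm\,\partial_iv+\int\Big(\frac bn+\frac{\eta^{3/2}}{n^2}\Big)\nabla U_0\cdot\nabla v,
\]
where $R_i^\pm=\kappa_\pm\vartheta'(\omega_i)(\partial_i\wt u_\pm)\circ\Psi-\wt j_{\pm,i}$. The weight $w_i^\pm$ has mean one and does not depend on $\omega_i$. By (\ref{RL}),
\[
\lim_{n\to\infty}\int w_i^\pm|R_i^\pm|^2=\int_\Omega\int_0^1\big|\kappa_\pm\vartheta'(t)\,\partial_i\wt u_\pm-\wt j_{\pm,i}\big|^2\dd t\dd x .
\]
The right side tends to zero as $\eta\to0$ and then $\varrho\to0$. Outside the gap we have $|\nabla U_0|\le C_\varrho$. Inside it, $b=0$ and $|\nabla U_0|\le C_\varrho n/\eta$. Hence
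\[
\int\Big(\frac bn+\frac{\eta^{3/2}}{n^2}\Big)|\nabla U_0|^2\le C_\varrho\Big(\frac1n+\eta^{1/2}\Big).
\]
The Cauchy-Schwarz inequality now gives
\begin{equation}\label{flux}
\Big|a_K(U,v)-\int q\cdot\nabla v\Big|\le o(1)\,a_K(v,v)^{1/2}\qquad(v\in H^1(\Omega)).
\end{equation}

Let $v\in V$. The product $\wt j_{\pm,i}\,v$ vanishes on both faces orthogonal to $e_i$, and $w_i^\pm$ does not depend on $x_i$. Integrating by parts and using (\ref{transfer}) and (\ref{poincare}), we obtain
\begin{align*}
\int q\cdot\nabla v&=-\frac12\sum_\pm\sum_i\int w_i^\pm\,(\partial_i\wt j_{\pm,i})\,v\\
&=-\sum_\pm\int_{\Omega_\pm}(\dv\wt j_\pm)\,v+o(1)\|v\|_K=(f-\lambda\widehat u,v)+o(1)\|v\|_K .
\end{align*}
Together with (\ref{Uhat}) and (\ref{flux}), this yields
\begin{equation}\label{residual}
\big|a_K(U,v)+\lambda(U,v)-(f,v)\big|\le o(1)\|v\|_K\qquad(v\in V).
\end{equation}

\medskip
\noindent\emph{Step 4: the measurements {\rm(M1)}.}
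Taking $v=U-u_K$ in (\ref{residual}) gives $\|U-u_K\|_K=o(1)$. By (\ref{poincare}), (\ref{Uhat}) and (\ref{RL}),
\[
(\ell,u_K)=(\ell,\widehat u)+o(1)=\tfrac12(\ell,u_+)+\tfrac12(\ell,u_-)+o(1).
\]
Since $\int K\le C$, we have $a_K(\varphi,\varphi)\le C$. So (\ref{flux}) and (\ref{RL}) give
\[
a_K(u_K,\varphi)=\int q\cdot\nabla\varphi+o(1)=\tfrac12a_{\kappa_+}(u_+,\varphi)+\tfrac12a_{\kappa_-}(u_-,\varphi)+o(1).
\]
This is the estimate needed for (\ref{average}).

For (\ref{open}), let $\kappa_+=\kappa_-=\kappa$, with solution $u$, and put $K_s=(1-s)\kappa+sK$. Now $U_0=\wt u\circ\Psi$ and $\int_0^1|\vartheta'-1|^2=O(\eta)$, so $\|U-u\|_{H^1}=o(1)$. Therefore (\ref{residual}) also holds with $\kappa$ in place of $K$. The residual is affine in the coefficient, and
\[
(1-s)\|v\|_\kappa+s\|v\|_K\le\big((1-s)\|v\|^2_\kappa+s\|v\|^2_K\big)^{1/2}=\|v\|_{K_s}.
\]
Hence (\ref{residual}) holds for $K_s$, uniformly in $s$, and so does the bound $\|v\|_{L^2}\le C\|v\|_{K_s}$ on $V$. It follows that $\|u_{K_s}-U\|_{K_s}=o(1)$ and $(\ell,u_{K_s})=(\ell,u)+o(1)$. Moreover,
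\[
a_{K_s}(u_{K_s},\varphi)=(1-s)a_\kappa(U,\varphi)+s\,a_K(U,\varphi)+o(1)=a_\kappa(u,\varphi)+o(1).
\]
The measurements do not involve $\varrho$. So their errors in (\ref{average}) and (\ref{open}) tend to zero as $n\to\infty$ and then $\eta\to0$.

\medskip
\noindent\emph{Step 5: the measurements {\rm(M2)}.}
By polarization we may take $\ell=f$. Let $\nu$ be the spectral measure of $f$ for the operator with coefficient $K$, or $K_s$. Let $\bar\nu$ be the mean of the spectral measures of $f$ for $A_{\xi_+}$ and $A_{\xi_-}$. Both have mass $\|f\|_{L^2}^2$. Step 4 with $g=0$ shows that $\int F\dd(\nu-\bar\nu)=o(1)$ for $F(r)=(r+\lambda)^{-1}$ and every $\lambda>0$. These functions span a dense subspace of $C_0([0,\infty))$, because a finite signed measure is determined by its Stieltjes transform. So the same holds for all $F\in C_0$.

For bounded continuous $F$, take compactly supported continuous cutoffs $0\le\chi_R\uparrow1$. Since the masses are equal,
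\[
\Big|\int F\dd(\nu-\bar\nu)\Big|\le\Big|\int F\chi_R\dd(\nu-\bar\nu)\Big|+\|F\|_\infty\Big(\Big|\int\chi_R\dd(\nu-\bar\nu)\Big|+2\int(1-\chi_R)\dd\bar\nu\Big).
\]
The last integral is continuous in $\xi_\pm$, because the resolvents are. By Dini's theorem it tends to zero uniformly over $\mathcal K$ as $R\to\infty$. This proves the claim for (M2). The same inequality, applied to the spectral measures of two nearby fields, shows that (M2) is continuous in $\xi$.

The medium (\ref{K}) does not depend on the measurement. A small $\eta$, followed by a large $n$, therefore works for all components of $G$ at once.
\end{proof}

\subsection*{Proof of theorem \ref{exact}}
\begin{proof}
(i) The closure of $G(X)$ is convex by Theorem \ref{convex}. Let it contain the cube $y+[-\rho,\rho]^N$, and let $(N+1)\varepsilon<\rho/2$. For each corner $p\in\{-\rho,\rho\}^N$ choose $\gamma(p)\in X$ with $|G(\gamma(p))-y-p|<\varepsilon$. Extend $\gamma$ in one coordinate at a time. At stage $k$, apply Theorem \ref{convex} to the faces $p_k=\pm\rho$, with $P=[-\rho,\rho]^{k-1}\times\{-\rho,\rho\}^{N-k}$. Each stage adds at most $\varepsilon$ to the error. We obtain a continuous $\gamma:[-\rho,\rho]^N\to X$ with
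\[
|G(\gamma(p))-y-p|<\rho/2 .
\]
After a uniform approximation, we may take $\gamma$ to be a polynomial. For $|y'-y|<\rho/2$, the map $p\mapsto p-G(\gamma(p))+y'$ sends the cube into its interior. By Brouwer's theorem it has a fixed point, at which $G(\gamma(p))=y'$.

(ii) The closure of $G(X)$ has interior points, since it is convex with affine hull $\R^N$. By Sard's theorem, one of the points $y'$ above is a regular value of $G\circ\gamma$. Hence $\Xr\ne\emptyset$.

Let $\xi_0\in\Xr$. Choose $e_1,\dots,e_N\in X$ whose images under $DG(\xi_0)$ span $\R^N$, and $l_1,\dots,l_N\in X^*$ with $l_i(e_k)=\delta_{ik}$. Write $\xi=w+\sum_kl_k(\xi)e_k$ with $w\in X'=\bigcap_k\ker l_k$. By the inverse function theorem, $\xi\mapsto(G(\xi),w)$ maps a neighborhood $\mathcal N\subset\Xr$ of $\xi_0$ diffeomorphically onto a product $D\times W$ of open balls in $\R^N$ and $X'$. Its inverse has the form
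\begin{equation}\label{chart}
\Theta(a,w)=w+\sum_{k=1}^Nt_k(a,w)e_k,\qquad G(\Theta(a,w))=a .
\end{equation}
We call $\mathcal N$ a chart. For each $a\in D$, the set $G^{-1}(a)\cap\mathcal N$ is path connected.

Take $\xi_0,\xi_1\in\Xr$ with the same data $y_0$, and charts $\mathcal N_0,\mathcal N_1$ around them. On a small closed ball $\overline D_0=\{|a-y_0|\le2\rho\}$, the charts give smooth maps $s_i:\overline D_0\to\mathcal N_i$ with $G(s_i(a))=a$. By Theorem \ref{convex}, there is a homotopy $\gamma$ from $s_0$ to $s_1$ with $|G(\gamma(t,a))-a|<\rho$. We may take it to be smooth: approximate it by a polynomial, and restore the end values by a correction affine in $t$.

The smooth map $G\circ\gamma$ on $[0,1]\times\overline D_0$ equals $a$ at $t=0$ and $t=1$. By Sard's theorem, almost every $y$ with $|y-y_0|<\rho$ is a regular value. The preimage of such a $y$ avoids $[0,1]\times\partial\overline D_0$. It is thus a compact one-dimensional manifold whose only boundary points are $(0,y)$ and $(1,y)$, and it contains an arc joining them \cite{milnor}. The image of this arc under $\gamma$ lies in $G^{-1}(y)$. It also lies in $\Xr$, since $D(G\circ\gamma)$ is onto along the arc. Hence, for almost every $y$ with $|y-y_0|<\rho$, the sets $G^{-1}(y)\cap\mathcal N_0$ and $G^{-1}(y)\cap\mathcal N_1$ lie in one path component of $G^{-1}(y)\cap\Xr$.

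The pairs of regular points with equal data form a separable metric space. It is covered by the relatively open sets of pairs in $\mathcal N_0\times\mathcal N_1$ whose data satisfy $|y-y_0|<\rho$. Countably many of these sets suffice, and we discard the corresponding countable union of null sets.
\end{proof}

\subsection*{Proof of theorem \ref{relax}}
\begin{proof}
The basic facts on Gaussian measures used below are in \cite{bogachev}. Since $\mu_0$ has full support, $H$ and $BX^*$ are dense in $X$.

\medskip
\noindent\emph{Step 1: almost every point is regular.}
By Theorem \ref{exact}, some minor $J(\xi)=\det\big(DG(\xi)e_k\big)_{k\le N}$ is a real-analytic function that is nonzero on an open ball $O$. Take nonzero vectors $h_k\in H$ that are dense in $X$. The sets $O-h_k$ cover $X$. Every line parallel to $h_k$ that meets $O-h_k$ also meets $O$, so $J$ has only countably many zeros on it. The conditional laws of $\mu_0$ on such lines have no atoms. Hence $\{J=0\}\cap(O-h_k)$ is null for each $k$, and $\mu_0(\Xr)=1$.

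\medskip
\noindent\emph{Step 2: a Poincar\'e inequality in each chart.}
In (\ref{chart}) we may choose $e_k=Bl_k$, orthonormal in $H$. Under $\mu_0$, the vector $(l_k(\xi))_k$ is then Gaussian with identity covariance and is independent of $w$. The law $\mu'$ of $w$ is Gaussian, with full support in $X'$ and Cameron-Martin space $H'=H\cap X'$. Shrink the chart so that $t=(t_k)$ and its derivative are bounded, $|\det\partial_at|$ is bounded below, and $\mu'(\partial W)=0$. Changing variables for each fixed $w$ shows that, in the coordinates $(a,w)$,
\begin{equation}\label{compare}
C^{-1}\dd a\,\mu'(\mathrm dw)\le\mu_0(\mathrm d\xi)\le C\dd a\,\mu'(\mathrm dw)\qquad\text{on }D\times W .
\end{equation}
Thus $\mu_\sigma$ conditioned on $\mathcal N$ is comparable, with constants independent of $\sigma$, to the product of two probability measures. One is $\mathcal N(y_\sigma,\sigma^2I)$ conditioned on $D$, and the other is $\mu'$ conditioned on $W$.

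A standard Gaussian measure on $\R^k$ conditioned on a convex set has Poincar\'e constant at most one \cite{bl}. So the first factor has constant at most $\sigma^2\le1$. The second has constant at most one for the $H'$-gradient, on bounded $C^1$ functions with bounded derivative. Indeed, we may apply the finite-dimensional inequality to the partial sums of a Gaussian series for $w$. These converge almost surely in $X'$, and dominated convergence applies because $\mu'(\partial W)=0$.

By (\ref{chart}), $D\Theta$ maps $\R^N\times H'$ into $H$ with uniformly bounded norm. Tensorization and (\ref{compare}) now give, for every cylinder function $h$ and all $\sigma\le1$,
\begin{equation}\label{local}
\int_{\mathcal N}|h-h_{\mathcal N}|^2\dd\mu_\sigma\le C_{\mathcal N}\,\mathcal E_\sigma(h),
\end{equation}
where $h_{\mathcal N}$ is the $\mu_\sigma$-mean of $h$ on $\mathcal N$.

\medskip
\noindent\emph{Step 3: finitely many charts carry most of the posterior.}
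Cover $\Xr$ by countably many such charts $\mathcal N_k$, with balls $D_k$, and put $O_m=\mathcal N_1\cup\dots\cup\mathcal N_m$. By Step 1 and (\ref{compare}), the image of $\mu_0$ under $G$ has a Lebesgue density $p$. Let $p_m$ be the density of the image of $\mu_0$ restricted to $X\setminus O_m$. Then $p_m\downarrow0$ almost everywhere.

Consequently, for $\mu_0$-almost every $\xi^\dagger$, the point $\xi^\dagger$ is regular and $y=G(\xi^\dagger)$ has the following properties:
\begin{itemize}
\item it is a Lebesgue point of $p$ and of every $p_m$, and $p_m(y)\to0$;
\item it lies on none of the spheres $\partial D_k$;
\item the set $\mathcal M=G^{-1}(y)\cap\Xr$ is path connected, by Theorem \ref{exact}.
\end{itemize}
Fix such a $\xi^\dagger$ and any $z$, and put $Z_\sigma(E)=\sigma^{-N}\int_Ee^{-\psi_\sigma}\dd\mu_0$. A shifted Gaussian kernel has an integrable, radially decreasing majorant. So approximate identities built from it converge at Lebesgue points \cite[Theorem I.1.25]{sw}. As $\sigma\to0$,
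\[
Z_\sigma(X)\to(2\pi)^{N/2}p(y),\qquad Z_\sigma(X\setminus O_m)\to(2\pi)^{N/2}p_m(y).
\]
If an open set $O$ meets $\mathcal M$, it contains a chart around a point of $\mathcal M$. Then (\ref{compare}) gives $\liminf_{\sigma\to0}Z_\sigma(O)>0$. In particular $p(y)>0$. Since $Z_\sigma(O)$ is positive and continuous in $\sigma$,
\begin{equation}\label{mass}
\inf_{0<\sigma\le1}\mu_\sigma(O)>0\qquad\text{for every open set $O$ that meets }\mathcal M .
\end{equation}
A chart that misses $\mathcal M$ has $y\notin\overline D_k$, so its posterior mass tends to zero. Given $\delta>0$, there are therefore $\sigma_0\in(0,1]$ and finitely many charts, each meeting $\mathcal M$, whose union has $\mu_\sigma$-mass at least $1-\delta$ for all $\sigma\le\sigma_0$.

\medskip
\noindent\emph{Step 4: linking the charts.}
Call two charts adjacent if their intersection meets $\mathcal M$. Join the charts of Step 3 by paths in $\mathcal M$, and cover these compact paths by finitely many further charts. The resulting finite family is connected under adjacency. For adjacent charts, (\ref{local}) gives
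\[
\mu_\sigma(\mathcal N\cap\mathcal N')\,|h_{\mathcal N}-h_{\mathcal N'}|^2\le2(C_{\mathcal N}+C_{\mathcal N'})\,\mathcal E_\sigma(h),
\]
and the factor $\mu_\sigma(\mathcal N\cap\mathcal N')$ is bounded below by (\ref{mass}). So any two of the means $h_{\mathcal N}$ differ by at most $C\mathcal E_\sigma(h)^{1/2}$. Fix one chart $\mathcal N_*$ of the family. The integral of $|h-h_{\mathcal N_*}|^2$ over the union of the charts is at most $C\mathcal E_\sigma(h)$. Over the complement it is at most $\delta\osc(h)^2$. This proves (\ref{wpi}) for cylinder functions and $\sigma\le\sigma_0$.

For $\sigma_0\le\sigma\le1$, the density $\dd\mu_\sigma/\dd\mu_0$ is bounded above on $X$ and bounded below on each ball, uniformly in $\sigma$. Choose a ball with $\mu_0$-null boundary and with posterior mass at least $1-\delta$ for all these $\sigma$. The Gaussian Poincar\'e inequality on this ball, obtained as in Step 2, gives (\ref{wpi}) again.

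A bounded $h$ in the domain of $\mathcal E_\sigma$ is a limit of cylinder functions in the form norm. Compose them with a smooth contraction that is the identity on the range of $h$ and whose range is only slightly larger. This extends (\ref{wpi}) to $h$.

Finally, let $0\le h\le1$. Then $0\le P_t^\sigma h\le1$, and the spectral theorem gives $\mathcal E_\sigma(P_t^\sigma h)\le1/t$. By (\ref{wpi}), $\Var_{\mu_\sigma}(P_t^\sigma h)\le C_\delta/t+\delta$. Taking $\delta=\varepsilon/2$ yields $T_\sigma(\varepsilon)\le2C_{\varepsilon/2}/\varepsilon$ for all $\sigma\le1$.
\end{proof}

\subsection*{Proof of corollary \ref{swap}}
\begin{proof}
By (\ref{chart}), $\mathcal M$ contains two distinct points. Choose a smooth cylinder function $h:X\to[0,1]$ with bounded gradient that equals zero near one of them and one near the other. By (\ref{mass}), there is $\varepsilon_0>0$ with $\Var_{\mu_\sigma}(h)\ge2\varepsilon_0$ for all $\sigma\le1$. As a function of the first chain, $h$ has Dirichlet energy at most $C(1+c)$ for the pair, whatever the second chain is. The spectral theorem and $e^{-2tr}\ge1-2tr$ show that, under the semigroup of the pair, its variance at time $t$ is at least $2\varepsilon_0-2C(1+c)t$. Hence $T^c_\sigma(\varepsilon)\ge\varepsilon_0/(2C(1+c))$ for $\varepsilon\le\varepsilon_0$. The upper bound on $T_\sigma(\varepsilon)$ in Theorem \ref{relax} completes the proof.
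\end{proof}

\end{document}
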